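# Certified Knowledge Transfer in Batch $Q^*$ Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for transfer reinforcement learning assume that the source tasks resemble the target. Chen, Chen and Jing (2024) give such bounds for Hölder-smooth Markov decision processes and argue that the assumption can be checked from data. We determine how much of the gain from transfer can be checked. A procedure must return a policy together with a bound on its regret that is valid whatever the sources are. Suppose there are $n_0$ target transitions and $n_{\mathcal K}$ in total, and the sources happen to lie within $L^1$ distance $\epsilon$ of the target. The smallest achievable bound has the exact order

$$n_{\mathcal K}^{-\frac{\kappa}{2\kappa+d}}+n_0^{-\frac{2\kappa}{4\kappa+d}}+\min\Big\{n_0^{-\frac{\kappa}{2\kappa+d}},\ \epsilon+\sqrt{\epsilon\,\omega_{n_0}}\Big\},\qquad \omega_n=\frac{(\log n/n)^{\kappa/(2\kappa+d)}}{\log n},$$

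where $\kappa$ is the smoothness and $d$ the state dimension. One algorithm attains this order for every $\epsilon$. For sources at unequal distances we find the rate up to logarithmic factors. A source that does not improve the rate of learning can improve the rate of certification polynomially.

## 1 Introduction

A hospital or firm with little data on a new population may borrow a decision rule from a population it knows well. Before deploying the rule, it wants evidence that the rule is nearly optimal. A regret bound that depends on an unknown distance between the populations is not such evidence.

Chen, Chen and Jing (2024), henceforth CCJ, study transfer between discounted Markov decision processes (MDPs). Let $h$ be the $\ell_1$ distance between the tasks' coefficients in a sieve of dimension $p$. For a fixed discount factor, their Theorem 4.5 bounds the statistical part of the regret of Transfer Fitted $Q$-Iteration (FQI) by

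$$p^{-\kappa/d}+\sqrt{\frac{p}{n_{\mathcal K}}}+\sqrt{\frac{p\log p}{n_0}}\wedge\sqrt h\Big(\frac{\log p}{n_0}\Big)^{1/4}\wedge h. \tag{1}$$

They measure similarity through rewards and transitions because these are observed, and argue that similarity can therefore be verified (their Section 2 and Remark 5). This raises a question. *How far can (1) be improved if the guarantee has to be verified from the data?*

The answer involves a learning rate, a testing rate and an intermediate scale:

$$\psi_n=n^{-\frac{\kappa}{2\kappa+d}},\qquad \iota_n=n^{-\frac{2\kappa}{4\kappa+d}},\qquad \omega_n=\frac{B_n}{\log n},\quad\text{where } B_n=\Big(\frac{\log n}{n}\Big)^{\frac{\kappa}{2\kappa+d}}.$$

They satisfy $\iota_n\ll\omega_n\ll\psi_n$. With unlimited source data, Theorem 4.1 gives the following orders, all evaluated at $n=n_0$. For B-splines, $\epsilon$ corresponds to $h/\sqrt p$.

| Discrepancy | Attainable regret | Certifiable regret |
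|---|---|---|
| $\epsilon\le\iota^2/\omega$ | $\epsilon$ | $\iota$ |
| $\iota^2/\omega\le\epsilon\le\omega$ | $\epsilon$ | $\sqrt{\epsilon\omega}$ |
| $\omega\le\epsilon\le\psi$ | $\epsilon$ | $\epsilon$ |
| $\psi\le\epsilon$ | $\psi$ | $\psi$ |

Thus a polynomial gain over the target-only rate $\psi$ can be certified without trusting the sources. The *whole* gain can be certified only when it is at most of order $\psi/\omega=(\log n_0)^{(\kappa+d)/(2\kappa+d)}$.

Our algorithm does not estimate the task discrepancy, which is impossible under CCJ's assumptions. It estimates a Huber functional of the target Bellman residual. The matching lower bound hides many small action effects behind a few large ones. It applies to every choice of policy, and to tasks that differ only in rewards or only in transitions.

We then allow sources of different quality. With a fixed number of sources, the best single task attains the optimal regret rate. This is false for certification, where two sources together can be polynomially better than either alone.

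### 1.1 Literature and Organization

**Transfer learning for RL.** Luo, Gan and Cong (2026) give further regret bounds for sieve-based transfer. Qu et al. (2024) and Wu et al. (2026) prove lower bounds for tabular transfer with shifted dynamics. Our question concerns the bound that can be reported from a fixed batch. For a scalar parameter, Meng and Li (2026) show that confidence intervals valid under unrestricted discrepancies cannot beat the target-only rate. Nonparametric policy regret behaves differently.

**Policy certificates.** Dann et al. (2019) introduced certificates for episodic RL. The preprint *Certifying the Optimality of a Stopping Policy* (2027) shows that bounding the optimal cost of a stopping problem can save a logarithmic factor over learning a policy. To our knowledge, the optimal size of a certificate under transfer has not been determined. Assessing a pilot estimate on held-out data follows Robins and van der Vaart (2006).

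**Tolerant testing.** The rate $\iota_n$ is Ingster's (Ingster and Suslina, 2003). The closest statistical results are those of Canonne et al. (2022) and Kania et al. (2025), who test whether the $L^1$ distance to a known reference is small. The geometric-mean regime is their discovery. They characterize it up to polylogarithmic factors, and Kania et al. also treat smooth white noise and density models. Our main rate is sharp up to constants, concerns the regret of a policy chosen from the data, and allows a learned reference and an unknown, non-smooth design.

Fourier approximation, unbiased estimation of powers and moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The $L^1$-norm estimators of Lepski et al. and of Han, Jiao and Mukherjee (2020) guarantee accuracy $(n\log n)^{-\kappa/(2\kappa+1)}$ for $d=1$. This is coarser than $\omega_n$, so we construct a different statistic.

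**Organization.** Section 2 defines the problem, Section 3 gives the algorithm, Section 4 states the rates, and Section 5 concludes. All proofs are in the supplementary materials.

## 2 Statistical Framework

**The target and source tasks.** The state space is $\mathcal X=[0,1]^d$, the action space is $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, and the discount factor is $\gamma\in(0,1)$. Norms on $\mathcal Z=\mathcal X\times\mathcal A$ refer to the uniform probability measure.

Task $0$ is the target and tasks $1,\dots,K$ are sources. Task $k$ has mean reward $r^{(k)}$, transition density $\rho^{(k)}$, initial density $\nu^{(k)}$ and behavior policy $b^{(k)}$, all unknown. It supplies trajectories of length $T$ with $n_k$ transitions in total. All trajectories are independent, and $n_{\mathcal K}=\sum_{k=0}^K n_k$. The optimal action-value function $Q^{*(k)}$ is the fixed point of

$$\mathcal T^{(k)}Q(z)=r^{(k)}(z)+\gamma\int\max_{a'}Q(x',a')\,\rho^{(k)}(x'\mid z)\,dx'.$$

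Write $Q^*=Q^{*(0)}$. The regret of a stationary policy is $\mathrm{Reg}(\pi)=v^{\pi^*}-v^\pi$, where $v^\pi$ is its expected discounted return on the target.

As in CCJ, $\Lambda(\kappa,c)$ is the Hölder ball: derivatives up to order $\lceil\kappa\rceil-1$ are bounded by $c$, and those of top order are $(\kappa-\lceil\kappa\rceil+1)$-Hölder with constant $c$.

**Assumption 2.1.** For known $\kappa>0$ and $c\ge m$, every task satisfies:

- (a) $r(\cdot,a)$ and $\rho(x'\mid\cdot,a)$ belong to $\Lambda(\kappa,c)$ for all $a$ and $x'$.
- (b) $1/c\le\nu\le c$ and $b(a\mid x)\ge1/c$.
- (c) Given the state and action, the reward noise is centered and sub-Gaussian with variance proxy $c$.

Condition (a) is CCJ's smoothness assumption. Condition (b) replaces their ergodicity and eigenvalue conditions, which all our lower-bound examples also satisfy. Throughout, $d,m,\kappa,c,\gamma,T,K$ and a level $\alpha\in(0,1/4]$ are fixed. Constants may depend on them, and $n_0$ is larger than such a constant.

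**Similarity measure.** The local discrepancy of source $k$ is

$$\Delta_k(z)=|r^{(k)}(z)-r^{(0)}(z)|+\int|\rho^{(k)}(x'\mid z)-\rho^{(0)}(x'\mid z)|\,dx'.$$

Let $\mathfrak M(\epsilon_1,\dots,\epsilon_K)$ contain the collections of tasks that satisfy Assumption 2.1 and $\|\Delta_k\|_1\le\epsilon_k$ for all $k$. No smoothness is assumed in $x'$, so a classical collision argument rules out testing similarity itself.

**Proposition 2.2.** Fix any sample sizes. Every level-$\alpha$ test of "$\Delta_k\equiv0$ for all $k$" has worst-case power at most $\alpha$ against "$\Delta_k\equiv1/2$ for all $k\ge 1$".

**Certified regret.** We therefore ask to verify the performance of the policy.

**Definition 2.3.** A possibly randomized procedure $(\hat\pi,\hat U)$ is *honest* if $\mathbb P\{\mathrm{Reg}(\hat\pi)\le\hat U\}\ge1-\alpha$ for every collection of tasks satisfying Assumption 2.1. For a class $\mathfrak M$, the certifiable regret and the minimax regret are

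$$\mathfrak C=\inf\Big\{x:\text{ some honest }(\hat\pi,\hat U)\text{ has }\inf_{\mathfrak M}\mathbb P(\hat U\le x)\ge1-\alpha\Big\},$$

$$\mathfrak R=\inf\Big\{x:\text{ some }\hat\pi\text{ has }\inf_{\mathfrak M}\mathbb P(\mathrm{Reg}(\hat\pi)\le x)\ge1-\alpha\Big\}.$$

The next lemma is a form of standard error propagation (Munos and Szepesvári, 2008).

**Lemma 2.4.** Let $Q$ be bounded, with greedy policy $\pi^Q$ and residual $f=\mathcal T^{(0)}Q-Q$. Then

$$\mathrm{Reg}(\pi^Q)\le C_{\rm reg}\|f\|_1,\qquad |f|\le|Q-Q^*|+C\|Q-Q^*\|_1.$$

Moreover, $|Q^{*(k)}-Q^*|\le C(\Delta_k+\|\Delta_k\|_1)$.

## 3 Batch $Q^*$ Learning with Certified Transfer

### 3.1 Measuring the Bellman Residual

Write $\omega=\omega_{n_0}$ and $\iota=\iota_{n_0}$. The Huber function is

$$\mathrm{hub}(u)=\inf_v\{|u-v|+v^2/\omega\}.$$

It satisfies $\mathrm{hub}(u)\asymp\min(|u|,u^2/\omega)$ and $\mathrm{hub}(u)\ge|u|-\omega/4$. Put

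$$H(f)=\int\mathrm{hub}(f)=\inf_{f=f_1+f_2}\Big\{\|f_1\|_1+\frac{\|f_2\|_2^2}{\omega}\Big\},\qquad \mathcal N(f)=H(f)+\sqrt{\omega H(f)}. \tag{2}$$

Both functionals are monotone in $|f|$ and satisfy the triangle inequality up to a factor $2$. From (2),

$$\|f\|_1\le\mathcal N(f)\le\min\Big\{2\|f\|_2,\ \|f\|_1+\sqrt{\omega\|f\|_1}\Big\}. \tag{3}$$

Call i.i.d. pairs $(Z_i,Y_i)$ a *regular sample* for $f$ if the following hold with fixed constants. The density $q$ of $Z_i$ is bounded above and away from zero, each $f(\cdot,a)$ lies in a $\kappa$-Hölder ball, and $Y_i-f(Z_i)$ is centered and sub-Gaussian given $Z_i$.

**Proposition 3.1.** Fix $\alpha'>0$. From a regular sample of size $\asymp n_0$ one can compute, without knowing $q$, a statistic $\hat H\ge 0$ such that with probability at least $1-\alpha'$,

$$H(f)\le\hat H\le C\{H(f)+\iota^2/\omega\}.$$

The statistic splits $f$ at the spatial scale on which it varies by $\omega$. The fine part is handled by a quadratic statistic. For the coarse part, we damp resolution level $j$ by a complex factor $w^j$. We estimate the damped functional without bias for small $|w|$, where the variance is low, and extrapolate analytically to $w=1$.

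### 3.2 Certified Transfer FQI

Candidates are built from single-task fits.

**Lemma 3.2.** For each task with $n_k\ge n_0$, FQI on half of its trajectories yields estimators $\hat Q^{(k)}$ and $\check Q^{(k)}$. For a constant $C_0$, with probability at least $1-\alpha/2$, all of them satisfy

$$\|\hat Q^{(k)}-Q^{*(k)}\|_2\le C_0\psi_{n_k},\qquad \|\check Q^{(k)}-Q^{*(k)}\|_\infty\le C_0B_{n_k}.$$

The set of $Q$ with $Q(\cdot,a)\in\Lambda(\kappa,c+c^2/(1-\gamma))$ for all $a$ contains $Q^*$. Let $\mathcal F$ be a finite subset that is a $1/n_0$-net in the supremum norm.

> **Algorithm 1: Certified Transfer FQI**
>
> Discard sources with $n_k<n_0$. Reserve the first transitions of half of the target trajectories for Step III.
>
> **Step I (fit).** Compute the estimators of Lemma 3.2 from the other trajectories.
>
> **Step II (combine).** For every sequence $l_0=0,l_1,\dots,l_s$ of retained tasks with $s\le K$, put $\beta_i=C_0B_{n_{l_i}}$ and $W_0=\check Q^{(0)}$. Let $W_i$ be $\check Q^{(l_i)}$ clipped pointwise to $[W_{i-1}-2\beta_{i-1},\,W_{i-1}+2\beta_{i-1}]$. The candidates are all the $W_s$ and all the $\hat Q^{(k)}$.
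>
> **Step III (certify).** For each candidate $\tilde Q$, choose $Q\in\mathcal F$ minimizing $\mathcal N(Q-\tilde Q)$. Apply Proposition 3.1 to the reserved transitions, with $Z=(X,A)$ and $Y=R+\gamma\max_aQ(X',a)-Q(X,A)$. Take $\alpha'$ to be $\alpha/2$ divided by the number of candidates. Set $U(Q)=C_{\rm reg}\big(\hat H+\sqrt{\omega\hat H}\big)$.
>
> **Output.** The pair $(\pi^Q,U(Q))$ with the smallest $U(Q)$.

Step II is a nested form of the confidence thresholding of Cai and Pu (2024). Any other estimator that avoids the reserved trajectories, including CCJ's, can be added as a candidate.

## 4 Theory

### 4.1 Theoretical Results for a Common Discrepancy Level

CCJ measure similarity by the largest discrepancy over the sources. We begin with that case.

**Theorem 4.1.** Let $\epsilon_1=\dots=\epsilon_K=\epsilon\ge0$. Uniformly in $\epsilon$ and the sample sizes,

$$\mathfrak C\asymp\underbrace{\psi_{n_{\mathcal K}}}_{\text{estimation}}+\underbrace{\iota_{n_0}}_{\text{detection}}+\underbrace{\psi_{n_0}\wedge\big(\epsilon+\sqrt{\epsilon\,\omega_{n_0}}\big)}_{\text{task difference}}, \tag{4}$$

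whereas $\mathfrak R\asymp\psi_{n_{\mathcal K}}+\psi_{n_0}\wedge\epsilon$.

Algorithm 1 is honest and attains (4) without knowing $\epsilon$. The lower bounds remain true if all tasks share known transitions. They also remain true if all tasks share known, noiseless rewards.

The formula for $\mathfrak R$ is elementary and serves as a benchmark.

**Remark 1.** Source data stop improving the rate (4) once $n_{\mathcal K}\gtrsim n_0^{(4\kappa+2d)/(4\kappa+d)}$, even when the sources equal the target.

**Remark 2.** A known smoothness level is necessary. Suppose a procedure is honest for smoothness $\kappa_0$. Part (b) of Section B.5 shows that it cannot certify regret of smaller order than $n_0^{-2\kappa_0/(4\kappa_0+d)}$, even on identical, infinitely smooth tasks. Adaptive selection of $p$ does not remove this limit.

### 4.2 Comparison with the Sieve Bound

Take $p$ tensor-product B-splines with uniform knots and degree at least $\lceil\kappa\rceil-1$. Scale them by $\sqrt p$, as CCJ's eigenvalue condition requires. CCJ's class with discrepancy $h$ consists of tasks whose rewards and transition densities have expansions with uniform error $Cp^{-\kappa/d}$, for a fixed large $C$, and whose coefficients satisfy

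$$\max_k\Big\{\|\beta_r^{(k)}-\beta_r^{(0)}\|_1+\int\|\beta_\rho^{(k)}(x')-\beta_\rho^{(0)}(x')\|_1\,dx'\Big\}\le h.$$

**Corollary 4.2.** Let $p\gtrsim n_{\mathcal K}^{d/(2\kappa+d)}$, which includes CCJ's recommended choice. Under Assumption 2.1, (4) holds for this class with $\epsilon=h/\sqrt p$. With $p_0=(n_0/\log n_0)^{d/(2\kappa+d)}$, the square-root term is

$$\sqrt{\epsilon\,\omega_{n_0}}=\sqrt h\,(n_0\log n_0)^{-1/4}\,(p_0/p)^{1/4}.$$

This answers the opening question in both directions.

- The rate (4) never exceeds the order of (1) plus $\iota_{n_0}$. Its square-root term is smaller than that of (1) by a factor of order at least $(p/p_0)^{1/4}\sqrt{\log n_0}$. It also has no covariance factor $C_\Sigma$, which CCJ need for heterogeneous transitions.
- No honest procedure improves any term of (4). In particular, (1) cannot be verified when it is of smaller order than $\iota_{n_0}$.

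### 4.3 Theoretical Results for Unequal Discrepancy Levels

Order the sources so that $\epsilon_1\le\dots\le\epsilon_K$. Set $\epsilon_0=0$, $\epsilon_{K+1}=\infty$ and $N_k=n_0+\dots+n_k$, and define

$$\Gamma=\max_{0\le k\le K}\sqrt{\psi_{N_k}\,(\psi_{N_k}\wedge\epsilon_{k+1})}.$$

**Theorem 4.3.** We have $\mathfrak R\asymp\max_{0\le k\le K}(\psi_{N_k}\wedge\epsilon_{k+1})$, and FQI on a single task attains this rate. In contrast,

$$\iota_{n_0}+\frac{\Gamma}{\sqrt{\log n_0}}\ \lesssim\ \mathfrak C\ \lesssim\ \iota_{n_0}+\Gamma\sqrt{\log n_0}.$$

Algorithm 1 attains the upper bound without knowing the $\epsilon_k$ or their order.

**Remark 3.** Let $\kappa=d$ and $n=n_0$. Source 1 has $n^{11/10}$ transitions and $\epsilon_1=0$. Source 2 has $n^2$ transitions and $\epsilon_2=n^{-2/5}$. Up to logarithmic factors:

| Sources available | $\mathfrak R$ | $\mathfrak C$ |
|---|---|---|
| Source 1 | $n^{-22/60}$ | $n^{-22/60}$ |
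| Source 2 | $n^{-24/60}$ | $n^{-22/60}$ |
| Both | $n^{-24/60}$ | $n^{-23/60}$ |

Adding source 1 to source 2 leaves the regret rate unchanged but improves the certificate. It removes the tall, rare errors of source 2, which are the errors that make verification costly.

## 5 Conclusion

In CCJ's smoothness model, similarity between tasks cannot be verified, but part of the resulting gain can. Theorem 4.1 determines that part up to constants, and Theorem 4.3 shows that learning and certification call for different uses of the sources.

We have not optimized the dependence on $\gamma$, $T$ or $K$, or the running time of Algorithm 1. The logarithmic gap for unequal discrepancies remains open.

# Supplementary Materials

## A Notation and Regression Facts

Partition $\mathcal Z$ into $J$ equal *cells*, each a dyadic cube times one action. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $\lceil\kappa\rceil-1$ on each cell. For a cell $I$, let $\phi_I$ be the vector of rescaled Legendre polynomials, orthonormal under the uniform probability on $I$ and zero elsewhere. Then $|\phi_I|\le C$.

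For a regular sample of size $n$, put

$$G_I=J\int\phi_I\phi_I^\top q,\qquad \hat G_I=\frac Jn\sum_i\phi_I(Z_i)\phi_I(Z_i)^\top.$$

The eigenvalues of $G_I$ lie between positive constants. The $L^2(q)$ projection onto $\mathcal V$ is

$$\Pi g(z)=\int J\phi_I(z)^\top G_I^{-1}\phi_I(z')\,g(z')q(z')\,dz',\qquad z\in I.$$

It is bounded on $L^\infty$ and fixes $\mathcal V$. Taylor's theorem therefore gives $\|f-\Pi f\|_\infty\le CJ^{-\kappa/d}$.

We use the following standard facts (cf. Stone, 1982). Let $J\le n^{1-c_0}$ for a fixed $c_0>0$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$,

$$\max_I\|\hat G_I-G_I\|\le C\sqrt{J\log n/n}. \tag{5}$$

Condition on a design satisfying (5). The least-squares fit $\check f\in\mathcal V$ reproduces polynomials, so its bias is at most $CJ^{-\kappa/d}$ everywhere. Its centered coefficients are sub-Gaussian with variance proxy $CJ/n$. Hence

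$$\mathbb E\|\check f-f\|_2\le C\Big(J^{-\kappa/d}+\sqrt{J/n}\Big),\qquad \|\check f-f\|_\infty\le C\Big(J^{-\kappa/d}+\sqrt{J\log n/n}\Big), \tag{6}$$

where the second bound holds with probability at least $1-n^{-2}$.

## B Technical Proofs

### B.1 Proofs of Proposition 2.2 and Lemmas 2.4 and 3.2

**Proof of Proposition 2.2.** Under the null, let all tasks have zero rewards and uniform $\nu$, $b$ and $\rho$. For the alternative, divide $\mathcal X$ into $J$ equal cubes and halve each one. Independently for each cube, give the target's next state density $3/2$ on a randomly chosen half and $1/2$ on the other. This density does not depend on the current state or action, so Assumption 2.1 holds and $\Delta_k\equiv1/2$.

The cubes containing the $n_0$ next states have the same law under both hypotheses. When these cubes are distinct, the data have the same conditional law under the null and the mixture. The total variation distance is thus at most $n_0^2/J$. Let $J\to\infty$. ∎

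**Proof of Lemma 2.4.** Let $E=|Q-Q^*|$ and

$$s(Q)=\sup_z\int\max_aE(x',a)\,\rho^{(0)}(x'\mid z)\,dx'.$$

Then $|\mathcal T^{(0)}Q-Q^*|\le\gamma s(Q)$ and $s(Q)\le cm\|E\|_1$, which gives the bound on $|f|$. Also $E\le|f|+\gamma s(Q)$, so $s(Q)\le cm\|f\|_1+\gamma s(Q)$. Consequently,

$$E\le|f|+C\|f\|_1. \tag{7}$$

With $V^*=\max_aQ^*(\cdot,a)$, the performance difference identity is

$$\mathrm{Reg}(\pi)=\sum_{i\ge0}\gamma^i\,\mathbb E_\pi\big[V^*(X_i)-Q^*(X_i,A_i)\big]. \tag{8}$$

For $\pi^Q$ the bracket is at most $2\max_aE(X_i,a)$, and $X_i$ has density at most $c$. Together with (7), this proves the regret bound. Finally, apply (7) to $Q=Q^{*(k)}$, for which $|f|=|\mathcal T^{(0)}Q-\mathcal T^{(k)}Q|\le C\Delta_k$. ∎

**Proof of Lemma 3.2.** Fix a task and drop its index. The first transitions of half of its trajectories are $N\asymp n_k$ i.i.d. observations. Put $\bar\gamma=(1+\gamma)/2$ and $\Upsilon=\lfloor\log N/(2\log(1/\bar\gamma))\rfloor$.

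Start from $Q_0=0$. At iteration $i\le\Upsilon$, take a fresh batch of size $\lfloor(1-\bar\gamma)\bar\gamma^{\Upsilon-i}N\rfloor\gtrsim\sqrt N$. Regress $R+\gamma\max_aQ_{i-1}(X',a)$ on $(X,A)$, and clip the fit to $\pm c/(1-\gamma)$ to obtain $Q_i$.

Given the past, the batch is a regular sample for $\mathcal TQ_{i-1}$. Let $e_i=Q_i-\mathcal TQ_{i-1}$. Balancing the first bound in (6) gives $\mathbb E\|e_i\|_2\le C\bar\gamma^{-(\Upsilon-i)/2}\psi_N$. Balancing the second instead gives $\mathbb E\|e_i\|_\infty\le C\bar\gamma^{-(\Upsilon-i)/2}B_N$. Clipping makes the exceptional events negligible.

As in the previous proof,

$$|Q_i-Q^*|\le|e_i|+\gamma s(Q_{i-1}),\qquad s(Q_i)\le cm\|e_i\|_1+\gamma s(Q_{i-1}).$$

Since $\gamma<\sqrt{\bar\gamma}$ and $\gamma^\Upsilon\le CN^{-1/2}$, the recursion gives expected errors $C\psi_N$ and $CB_N$, respectively. Markov's inequality and a union bound complete the proof. ∎

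### B.2 Proof of Proposition 3.1

Changing the sample size by a constant factor changes $\omega$, $\iota$ and $H$ by constant factors. We may therefore assume that there are $7n$ observations, with $\omega=\omega_n$ and $\iota=\iota_n$. Write $L=\log n$ and $B=B_n=L\omega$.

Choose a level-$0$ partition with $J_0\asymp B^{-d/\kappa}$ cells, so that $J_0/n\asymp B^2/L$. Level $j$ is its $j$-th dyadic refinement, with $J_j=2^{jd}J_0$ cells, space $\mathcal V_j$ and projection $\Pi_j$. Put $\ell=\lceil\kappa^{-1}\log_2L\rceil$.

**Step 1: decomposition.** Use $n$ observations to compute the level-$0$ fit $\check f$ and the matrices $\hat G_I$ at levels $j\le\ell$. By (5) and (6), with probability $1-o(1)$,

$$\|\check f-f\|_\infty\le C_1B,\qquad \max_I\|\hat G_I-G_I\|\le1/L,$$

where $C_1\ge1$. Condition on such an outcome. For $z$ in a level-$j$ cell $I$, define

$$\mathsf K_j(z,z')=J_j\phi_I(z)^\top\hat G_I^{-1}\phi_I(z'),\qquad \hat\Pi_jg(z)=\int\mathsf K_j(z,z')g(z')q(z')\,dz'.$$

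The kernel is symmetric, is bounded by $CJ_j$, and vanishes across cells. So $\hat\Pi_j$ is bounded on $L^1$ and $L^2$. Also $\|\hat\Pi_j-\Pi_j\|_{\infty\to\infty}\le C/L$.

Let $\Omega$ be the union of the level-$0$ cells on which $|\check f|$ has average above $2C_1B$. Put $f^\circ=\check f\,1_\Omega$ and $g=f-f^\circ$. Equivalence of norms on polynomials gives $\|g\|_\infty\le CB$.

On each cell of $\Omega$, the average of $|f|$ is at least $B$, so that of $\mathrm{hub}(f)$ is at least $B/2$. Off $\Omega$ we have $g=f$. Therefore

$$B|\Omega|\le2H(f),\qquad H(g)\le CH(f),\qquad \|g\|_2^2\le CB\,H(f). \tag{9}$$

Because $f^\circ\in\mathcal V_0$, we have $g-\Pi_jg=f-\Pi_jf$. It follows that

$$\|g-\hat\Pi_jg\|_\infty\le CB2^{-j\kappa},\qquad j\le\ell. \tag{10}$$

Set $\bar f=f^\circ+\hat\Pi_\ell g$ and $e=f-\bar f=g-\hat\Pi_\ell g$. By (2), a linear operator bounded on $L^1$ and $L^2$ increases $H$ by at most a constant factor. Hence $H(e)\le CH(f)$. By (10), $\|e\|_\infty\le C\omega$, so $H(e)\asymp\|e\|_2^2/\omega$. We conclude that

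$$H(f)\asymp H(\bar f)+\|e\|_2^2/\omega. \tag{11}$$

**Step 2: analytic extrapolation of the coarse part.** Let $\tau=\theta/\omega$, where the constant $\theta\in(0,1]$ is chosen at the end of Step 3. Until then, constants $C$ do not depend on $\theta$. Define the entire function

$$\Psi(u)=\int_0^\tau\frac{1-\cos(tu)}{t^2}\,dt.$$

On the real line, $\Psi(u)\asymp\min(|u|,\tau u^2)$ and $|\Psi^{(k)}(u)|\le2\tau^{k-1}$ for $k\ge1$. Also $\Psi(0)=\Psi'(0)=0$. Taylor expansion gives, for real $u$, complex $y$ and $k\ge1$,

$$|\Psi^{(k)}(u+y)|\le2\tau^{k-1}e^{\tau|y|},\qquad |\Psi(y)|\le\tau|y|^2e^{\tau|y|}. \tag{12}$$

For $w\in\mathbb C$, put

$$g_w=\hat\Pi_0g+\sum_{j=1}^\ell w^j(\hat\Pi_j-\hat\Pi_{j-1})g,\qquad F(w)=\int\Psi(f^\circ+g_w)=\sum_{k\ge0}F_kw^k.$$

Then $F$ is entire. Moreover $F(1)\asymp H(\bar f)$, with constants depending on $\theta$.

Let $\varrho=2^{\kappa/2}$ and $|w|\le\varrho$. By (10), $\|g_w\|_\infty\le CB$, so $e^{\tau|g_w|}\le n^{C\theta}$. By (9),

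$$\|g_w\|_2^2\le C\varrho^{2\ell}\|g\|_2^2\le CLB\,H(f).$$

Apply the first bound of (12) on $\Omega$ and the second off $\Omega$:

$$\Big|F(w)-\int\Psi(f^\circ)\Big|\le Cn^{C\theta}\big(B|\Omega|+\tau\|g_w\|_2^2\big)\le CL^2n^{C\theta}H(f).$$

Cauchy's estimate on $|w|=\varrho$ now gives, for every $M\ge0$,

$$\Big|F(1)-\sum_{k\le M}F_k\Big|\le C\varrho^{-M}L^2n^{C\theta}H(f). \tag{13}$$

**Step 3: estimation of the coarse part.** Draw a Poisson$(n)$ number of fresh observations. The $2n$ set aside for this step suffice with probability $1-o(1)$, so we analyze the untruncated Poisson sample.

Fix $w$ with $|w|=2^{-d}$, and define

$$\mathsf K^w=\mathsf K_0+\sum_{j=1}^\ell w^j(\mathsf K_j-\mathsf K_{j-1}),\qquad V_i(z)=\frac1n\mathsf K^w(z,Z_i)\{Y_i-f^\circ(Z_i)\}.$$

Then $n\mathbb EV_1(z)=g_w(z)$. Since $\|\mathsf K^w(z,\cdot)\|_2\le C\sum_j2^{-jd}\sqrt{J_j}\le C\sqrt{J_0}$, we have

$$v(z):=n\mathbb E|V_1(z)|^2\le CJ_0/n,\qquad \tau^2v(z)\le C\theta^2L.$$

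Let $\sigma_k(z)$ be the $k$-th elementary symmetric polynomial in the $V_i(z)$, and set

$$\hat\Psi_w(z)=\sum_{k\ge0}\Psi^{(k)}(f^\circ(z))\,\sigma_k(z).$$

This sum has finitely many nonzero terms. Suppressing $z$, the Poisson product formula gives

$$\mathbb E\prod_i(1+sV_i)(1+t\overline{V_i})=\exp\big(sg_w+t\overline{g_w}+stv\big).$$

Comparing coefficients yields

$$\mathbb E\sigma_k=\frac{g_w^k}{k!},\qquad \mathbb E\sigma_k\overline{\sigma_l}=\sum_{j\le k\wedge l}\frac{v^j}{j!}\,\frac{g_w^{k-j}\,\overline{g_w}^{\,l-j}}{(k-j)!\,(l-j)!}.$$

We may sum these identities against the derivatives of $\Psi$, because $\sum_k\tau^k|\sigma_k|\le\prod_i(1+\tau|V_i|)$ is square integrable. Thus $\mathbb E\hat\Psi_w=\Psi(f^\circ+g_w)$ and, by (12),

$$\operatorname{Var}\hat\Psi_w=\sum_{j\ge1}\frac{v^j}{j!}\big|\Psi^{(j)}(f^\circ+g_w)\big|^2\le4v\,e^{2\tau|g_w|+\tau^2v}\le\frac{CJ_0}{n}\,n^{C\theta}.$$

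The variable $\hat\Psi_w(z)$ uses only observations in the level-$0$ cell of $z$. These $J_0$ groups are independent, so $\operatorname{Var}\int\hat\Psi_w\le Cn^{C\theta-1}$. Define

$$\hat F=\operatorname{Re}\frac1{2\pi i}\oint_{|w|=2^{-d}}\Big(\int\hat\Psi_w\Big)\sum_{k=0}^Mw^{-k-1}\,dw.$$

Its mean is $\sum_{k\le M}F_k$. By Minkowski's inequality, its standard deviation is at most $C2^{dM}n^{C\theta-1/2}$.

Put

$$\zeta=\frac12+\frac\kappa{2\kappa+d}-\frac{4\kappa}{4\kappa+d}=\frac{d^2}{(4\kappa+d)(4\kappa+2d)}>0.$$

Since $\omega\le\psi_n$, we have $n^{\zeta-1/2}\le\iota^2/\omega$. Choose $M=\lfloor\zeta\log_2n/(2d)\rfloor$, so that $2^{dM}\le n^{\zeta/2}$ and $\varrho^{-M}\le Cn^{-\zeta\kappa/(4d)}$. Now fix $\theta$ so that every exponent $C\theta$ above is at most $\min\{\zeta/2,\zeta\kappa/(8d)\}$. By (13) and Chebyshev's inequality, with probability at least $1-\alpha'/3$,

$$|\hat F-F(1)|\le o(1)H(f)+C\iota^2/\omega. \tag{14}$$

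The $o(1)$ is uniform over regular samples.

**Step 4: estimation of the fine part.** Choose $j_1$ with $J_{j_1}\asymp n^{2d/(4\kappa+d)}$. Then $j_1\ge\ell$, $J_{j_1}^{-\kappa/d}\asymp\iota$ and $J_{j_1}/n^2\asymp\iota^4$.

Let $\Phi$ be an $L^2$-orthonormal basis of $\mathcal V_{j_1}$, and let $\vartheta=\int\Phi\,e\,q$. Then $|\vartheta|\asymp\|\Pi_{j_1}e\|_2$. Since $\bar f\in\mathcal V_\ell$, we have $e-\Pi_{j_1}e=f-\Pi_{j_1}f$. Hence

$$|\vartheta|^2+\iota^2\asymp\|e\|_2^2+\iota^2. \tag{15}$$

From two fresh batches of size $n$, form

$$\tilde f(z)=f^\circ(z)+\frac1n\sum_{\text{batch 1}}\mathsf K_\ell(z,Z_i)\{Y_i-f^\circ(Z_i)\},\qquad \hat\vartheta=\frac1n\sum_{\text{batch 2}}\Phi(Z_i)\{Y_i-\tilde f(Z_i)\}.$$

Then $\mathbb E\tilde f=\bar f$ and $\mathbb E\hat\vartheta=\vartheta$. Also $\sup_z\mathbb E\tilde f(z)^2\le C(1+J_\ell/n)\le C$.

Let $u$ be a unit vector and $\phi=u^\top\Phi$. Given batch 1, the variance of $u^\top\hat\vartheta$ is at most $(C/n)\int\phi^2(1+\tilde f^2)$, which has expectation at most $C/n$. The conditional mean of $u^\top\hat\vartheta$ is a constant minus

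$$\frac1n\sum_{\text{batch 1}}(\hat\Pi_\ell\phi)(Z_i)\{Y_i-f^\circ(Z_i)\},$$

which has variance at most $C/n$. So $\Sigma=\operatorname{Cov}\hat\vartheta$ has norm at most $C/n$.

Use the last two batches for an independent copy $\hat\vartheta'$, and put $\hat S=\hat\vartheta^\top\hat\vartheta'$. Then $\mathbb E\hat S=|\vartheta|^2$ and

$$\operatorname{Var}\hat S=\operatorname{tr}\Sigma^2+2\vartheta^\top\Sigma\vartheta\le C\big(\iota^4+|\vartheta|^2/n\big).$$

Since $1/n\le\iota^2$, with probability at least $1-\alpha'/3$,

$$\big|\hat S-|\vartheta|^2\big|\le|\vartheta|^2/2+C\iota^2. \tag{16}$$

**Step 5: conclusion.** Let $\tilde H=\hat F_++(\hat S_++\iota^2)/\omega$. By (11) and (14)–(16),

$$\tilde H\le C\{H(f)+\iota^2/\omega\},\qquad H(f)\le C\tilde H+o(1)H(f).$$

Absorb the last term and let $\hat H$ be a large constant multiple of $\tilde H$. If a Gram matrix is singular or the Poisson count exceeds $2n$, set $\hat H=1$. These events have probability $o(1)$. ∎

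### B.3 Proof of the Upper Bounds in Theorems 4.1 and 4.3

Condition on the data used in Steps I and II. For each $Q$ chosen in Step III, the reserved pairs are a regular sample for $f=\mathcal T^{(0)}Q-Q$. With probability at least $1-\alpha/2$, Proposition 3.1 holds for all of them. Then (3), Lemma 2.4 and $\iota\le\omega$ give

$$\mathrm{Reg}(\pi^Q)\le U(Q)\le C\{\mathcal N(f)+\iota\}\le C\{\mathcal N(Q-Q^*)+\iota\}.$$

The first inequality proves honesty. By the choice of $Q$ in the net, $\mathcal N(Q-Q^*)\le C\{\mathcal N(\tilde Q-Q^*)+1/n_0\}$. Therefore

$$\hat U\le C\Big\{\iota+\min_{\tilde Q}\mathcal N(\tilde Q-Q^*)\Big\}. \tag{17}$$

From now on, work also on the event of Lemma 3.2.

**Common discrepancy.** For every retained task $k$, Lemma 2.4 and (3) give

$$\mathcal N(\hat Q^{(k)}-Q^*)\le C\{\psi_{n_k}+\mathcal N(\Delta_k)\}. \tag{18}$$

Here $\Delta_0=0$ and $\mathcal N(\Delta_k)\le\epsilon+\sqrt{\epsilon\omega}$. Apply (18) to the target and to the largest task, which has at least $n_{\mathcal K}/(K+1)$ transitions. Taking the smaller bound proves the upper bound in (4).

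**Unequal discrepancies.** Let $s$ be the first $k$ with $\epsilon_{k+1}\ge B_{N_k}$. For each $i$, let $l_i$ be the largest task among $0,\dots,i$. The radii $\beta_i\asymp B_{N_i}$ are then nonincreasing. With $\delta_i=|Q^{*(l_i)}-Q^*|$, we have

$$|\check Q^{(l_i)}-Q^*|\le\beta_i+\delta_i,\qquad \|\delta_i\|_1\le C\epsilon_i.$$

Fix a point of $\mathcal Z$. If $|W_{i-1}-Q^*|\le2\beta_{i-1}$, the clipping interval contains $Q^*$, and so

$$|W_i-Q^*|\le(\beta_i+\delta_i)\wedge4\beta_{i-1}.$$

By induction, $|W_i-Q^*|\le2\beta_i$ until the first index $i\ge1$ with $\delta_i>\beta_i$, if there is one. At that index the error is at most $4(\delta_i\wedge\beta_{i-1})$. The later steps move the value by at most $2K\beta_i\le2K(\delta_i\wedge\beta_{i-1})$ in total. Squaring and integrating,

$$\|W_s-Q^*\|_2^2\le C\Big(B_{N_s}^2+\sum_{i=1}^sB_{N_{i-1}}\epsilon_i\Big)\le C\max_kB_{N_k}(B_{N_k}\wedge\epsilon_{k+1}).$$

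The last step uses the definition of $s$. If $N_k>n_0^2$, then $B_{N_k}\le\iota$. Otherwise $B_{N_k}\le C\psi_{N_k}\sqrt{\log n_0}$. Now (3) and (17) give the stated bound.

**Minimax regret.** By Lemmas 2.4 and 3.2, the greedy policy of $\hat Q^{(l_k)}$ has regret at most $C(\psi_{N_k}+\epsilon_k)$. Take the first $k$ with $\epsilon_{k+1}\ge\psi_{N_k}$. Both summands are then at most $\max_j(\psi_{N_j}\wedge\epsilon_{j+1})$. ∎

### B.4 Two Priors with Matching Moments

**Lemma B.1.** Let $D$ be odd and $0<\eta\le1/(4D)$. There are symmetric probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $D$ such that

$$\int|u|\,d\mu_0\le5\eta^2D,\qquad \mu_1\{-\eta,\eta\}\ge1/2.$$

**Proof.** For $0\le j\le D$, let $y_j=\sin^2(j\pi/(2D))$, so that $\sqrt{y_j}\ge j/D$. Put $\lambda_0=\lambda_D=1/2$ and $\lambda_j=1$ otherwise. Discrete orthogonality of cosines gives

$$\sum_{j=0}^D(-1)^j\lambda_jG(y_j)=0$$

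for every polynomial $G$ of degree less than $D$.

Define the polynomial $\varpi$ of degree $(D-1)/2$ by $\varpi(\sin^2x)=\sin(Dx)/(D\sin x)$. It satisfies $\varpi(0)=1$ and $|\varpi(y)|\le1/(D\sqrt y)$ on $(0,1]$. For a polynomial $P$ of degree at most $(D+1)/2$, take $G(y)=\varpi(y)\{P(y)-P(\eta^2)\}/(y-\eta^2)$. This yields

$$P(\eta^2)-P(0)=\sum_{j\ge1}c_j\{P(y_j)-P(\eta^2)\},\qquad c_j=\frac{2(-1)^{j+1}\lambda_j\eta^2\varpi(y_j)}{y_j-\eta^2}.$$

Since $\eta^2\le y_j/16$, we have $|c_j|\le3\eta^2/(Dy_j^{3/2})$. Therefore

$$\sum_j|c_j|\le3\eta^2D^2\sum_jj^{-3}\le\frac14,\qquad \sum_j|c_j|\sqrt{y_j}\le3\eta^2D\sum_jj^{-2}\le5\eta^2D.$$

Write $c_j^\pm$ for positive and negative parts and $\delta_y$ for a point mass. The positive measures

$$\delta_0+\sum_jc_j^+\delta_{y_j},\qquad \Big(1+\sum_jc_j\Big)\delta_{\eta^2}+\sum_jc_j^-\delta_{y_j}$$

give equal integrals to every such $P$. Their common mass lies in $[1,5/4]$. Normalize them and map $y$ to $\pm\sqrt y$ with a fair sign. The second measure then gives $\{\pm\eta\}$ mass at least $3/5$. ∎

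### B.5 Proof of the Lower Bounds in Theorems 4.1 and 4.3

**The hard tasks.** Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Divide $\mathcal X$ into $J$ equal cubes, and let $\varphi_j$ be $\varphi$ rescaled to cube $j$. For $u\in[-1,1]^J$, put

$$f_u=t\sum_ju_j\varphi_j,\qquad 0<t\le c_1J^{-\kappa/d}.$$

For small $c_1$, we have $|f_u|\le1/2$, and both of the following families satisfy Assumption 2.1. In both, $\nu$ and $b$ are uniform.

*Known transitions.* Let $\rho\equiv1$, and let $R\in\{-1,1\}$ have mean $f_u(x)1\{a=1\}$. The triples $(X_i,A_i,R_i)$ are i.i.d., and

$$\mathrm{Reg}(\pi)=\frac1{1-\gamma}\int\{(f_u)_+-f_u\,\pi(1\mid\cdot)\}. \tag{19}$$

*Known rewards.* Put $S(x)=\operatorname{sign}(2x_1-1)$ and $\chi(x)=(|2x_1-1|,x_2,\dots,x_d)$. Let

$$R=r(x)=2x_1-1,\qquad \rho(x'\mid x,a)=1+S(x')f_u(\chi(x))1\{a=1\}.$$

The function $f_u\circ\chi$ is smooth because $f_u$ vanishes near the boundary. The triples $(\chi(X_i),A_i,S(X_{i+1}))$ are i.i.d. with the same law as in the first family. The remaining coordinates $S(X_0)$ and $\chi(X_T)$ of each trajectory are independent of these triples, and their law does not depend on $u$.

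The Bellman equation shows that $V^*-r$ is a function of $\chi$. Hence $\int SV^*=\int Sr=1/2$, and action $1$ has advantage $(\gamma/2)f_u\circ\chi$ over every other action. All state densities are at least $1/2$. By (8), the regret is at least $\gamma/4$ times the right side of (19), with $\pi$ averaged over the two preimages under $\chi$.

It therefore suffices to treat the first family. Denote its tasks by $\mathcal M_u$. In either family, the $L^1$ discrepancy between $\mathcal M_u$ and $\mathcal M_0$ is at most $tJ^{-1}\sum_j|u_j|$.

**The experiment.** Fix $k\in\{0,\dots,K\}$ and write $N=N_k$. Let tasks $0,\dots,k$ equal $\mathcal M_u$ and the others equal $\mathcal M_0$. This collection belongs to $\mathfrak M$ whenever $tJ^{-1}\sum_j|u_j|\le\epsilon_{k+1}$.

Only $N$ triples depend on $u$. Replace them by a Poisson$(2N)$ number of triples and run the procedure on the first $N$. This changes all probabilities by $o(1)$ and makes the cubes independent. In cube $j$, the likelihood ratio of $u_j=v$ against $u_j=0$ is

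$$\mathcal L_v=\prod_{i:A_i=1}\{1+tv\varphi_j(X_i)R_i\}.$$

Under $u_j=0$, the Poisson product formula gives

$$\mathbb E\,\mathcal L_v\mathcal L_{v'}=e^{\lambda vv'},\qquad \lambda=\frac{2Nt^2\int\varphi^2}{mJ}\le\frac{Nt^2}J. \tag{20}$$

**Every policy loses on small effects.** Suppose the $u_j$ are i.i.d. from a symmetric law with mass at least $1/2$ on $\{\pm\eta\}$. Suppose also that $J$ is large and $\lambda\eta^2$ is below a small absolute constant. We claim that every data-dependent policy satisfies

$$\mathbb P\{\mathrm{Reg}(\hat\pi)\ge c_2t\eta\}\ge0.9. \tag{21}$$

Cube $j$ contributes $\frac{t\int\varphi}{2J}(|u_j|-u_jw_j)\ge0$ to the integral in (19), where

$$w_j=\frac{\int\varphi_j\,\{2\hat\pi(1\mid\cdot)-1\}}{\int\varphi_j}\in[-1,1].$$

Let $\mathcal J=\{j:|u_j|=\eta\}$ and $G=\sum_{j\in\mathcal J}\operatorname{sign}(u_j)w_j$. Given the data and all the $|u_j|$, the signs are independent. For $j\in\mathcal J$, the posterior mean of the sign has expected absolute value

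$$\tfrac12\mathbb E|\mathcal L_\eta-\mathcal L_{-\eta}|\le\sqrt{\sinh(\lambda\eta^2)},$$

by (20). Thus $\mathbb E|G|\le\sqrt J+J\sqrt{\sinh(\lambda\eta^2)}$. By the Markov and Chebyshev inequalities, with probability at least $0.9$ we have both $G\le J/6$ and $|\mathcal J|\ge J/3$. This proves (21).

**Reduction to two priors.** Consider a null prior that gives $\mathfrak M$ probability at least $0.99$, and an alternative prior satisfying (21). Suppose their data laws $\mathbb P_0,\mathbb P_1$ are within total variation $0.1$. Then $\mathfrak C\ge c_2t\eta$.

Indeed, suppose an honest procedure attained some $x<c_2t\eta$ on $\mathfrak M$. Then

$$\mathbb P_0(\hat U\le x)\ge0.99(1-\alpha)-o(1)>0.7,\qquad \mathbb P_1(\hat U\le x)\le\alpha+0.1+o(1)<0.4,$$

which is a contradiction. We apply this reduction three times, with $c_3$ a small constant. Parts (a) and (c) are trivial if $\epsilon_{k+1}=0$.

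**(a) Estimation.** Take $J\asymp N^{d/(2\kappa+d)}$ and $t=c_3(\psi_N\wedge\epsilon_{k+1})$. Under both priors, let the $u_j$ be fair signs, so $\eta=1$. All these collections lie in $\mathfrak M$, and $\lambda\le Cc_3^2$. The reduction and (21) give

$$\min(\mathfrak C,\mathfrak R)\gtrsim\psi_{N_k}\wedge\epsilon_{k+1}.$$

**(b) Detection.** Take $k=0$, $J\asymp n_0^{2d/(4\kappa+d)}$ and $t=c_3J^{-\kappa/d}$. Let $u=0$ under the null, and use fair signs under the alternative. Then $J\lambda^2\le Cc_3^4$. By (20),

$$\chi^2(\mathbb P_1,\mathbb P_0)=\cosh(\lambda)^J-1\le e^{J\lambda^2/2}-1,$$

which is small. Hence $\mathfrak C\gtrsim\iota_{n_0}$.

**(c) Rare large effects against frequent small ones.** Take $J\asymp(N/\log N)^{d/(2\kappa+d)}$ and $t=c_3J^{-\kappa/d}\asymp B_N$, so that $\lambda\le\log N$. Let $D$ be an odd integer in $[8\log N,\,8\log N+2]$, and put

$$\eta=\min\Big\{\frac1{4D},\ \sqrt{\frac{\epsilon_{k+1}}{500\,tD}}\Big\}.$$

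Use the priors $\mu_0^{\otimes J}$ and $\mu_1^{\otimes J}$ from Lemma B.1. Under the first, the expected discrepancy is at most $5t\eta^2D\le\epsilon_{k+1}/100$. So $\mathfrak M$ has probability at least $0.99$. The second satisfies (21), because $\lambda\eta^2\to0$.

By (20) and moment matching, in each cube,

$$\mathbb E\Big(\int\mathcal L_v\,d(\mu_1-\mu_0)\Big)^2=\sum_{l>D}\frac{\lambda^l}{l!}\Big(\int v^l\,d(\mu_1-\mu_0)\Big)^2\le4\sum_{l>D}(e/8)^l\le4N^{-8}.$$

The total variation over all cubes is at most $JN^{-4}=o(1)$. Therefore

$$\mathfrak C\gtrsim t\eta\asymp\omega_{N_k}\wedge\sqrt{\epsilon_{k+1}\,\omega_{N_k}}.$$

**Combining the bounds.** For Theorem 4.1, use (a) with $k=K$ and $k=0$, together with (b), and (c) with $k=0$. These give (4), because

$$(\psi_{n_0}\wedge\epsilon)+(\omega\wedge\sqrt{\epsilon\omega})\asymp\psi_{n_0}\wedge(\epsilon+\sqrt{\epsilon\omega}).$$

For Theorem 4.3, use (c) when $\epsilon_{k+1}\le\omega_{N_k}$ and (a) otherwise. In both cases,

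$$\mathfrak C\gtrsim\sqrt{\omega_{N_k}(\psi_{N_k}\wedge\epsilon_{k+1})}.$$

If $N_k\le n_0^2$, then $\omega_{N_k}\gtrsim\psi_{N_k}/\log n_0$. If $N_k>n_0^2$, the $k$-th term of $\Gamma$ is below $\iota_{n_0}$ and is covered by (b). Part (a) gives the lower bound on $\mathfrak R$ in both theorems. ∎

### B.6 Proof of Corollary 4.2

Each scaled B-spline has $L^1$ norm at most $C/\sqrt p$. On CCJ's class we therefore have $\Delta_k\le\Delta_k'+Cp^{-\kappa/d}$ with $\|\Delta_k'\|_1\le Ch/\sqrt p$. Since $p^{-\kappa/d}\lesssim\psi_{n_{\mathcal K}}$, (3) gives

$$\mathcal N(\Delta_k)\lesssim\epsilon+\sqrt{\epsilon\omega}+\psi_{n_{\mathcal K}}.$$

The upper bound follows from (17) and (18).

For the lower bound, we use the standard spline quasi-interpolant (Schumaker, 2007, Chapter 12). It is linear and approximates every $f\in\Lambda(\kappa,c)$ uniformly within $Cp^{-\kappa/d}$. In our scaling, each coefficient is at most $C\sqrt p$ times the integral of $|f|$ over the support of the corresponding spline.

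The supports have bounded overlap, so the coefficient vector has $\ell_1$ norm at most $C\sqrt p\,\|f\|_1$. Apply this to the reward difference, and to the transition difference at each $x'$. It follows that CCJ's class contains $\mathfrak M(\epsilon',\dots,\epsilon')$ with $\epsilon'=h/(C\sqrt p)$, and Theorem 4.1 applies.

The expression for the square-root term follows from $\omega_{n_0}^2=p_0/(n_0\log n_0)$. For the comparison with (1), note that $\psi_{n_0}\lesssim\sqrt{p/n_0}$. The last term of (4) is thus at most a constant times $\sqrt{p/n_0}\wedge\sqrt h\,n_0^{-1/4}$, and $\sqrt h\,n_0^{-1/4}\le h+\iota_{n_0}$. ∎
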